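\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bE}{\mathbf E}
\newcommand{\e}{\epsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\kk}{\mathsf k}
\newcommand{\ia}{_{i\to a}}
\newcommand{\ai}{_{a\to i}}
\newcommand{\ja}{_{j\to a}}
\newcommand{\bi}{_{b\to i}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}

\title{Belief propagation follows the AMP equations for every $\ell_p$ prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study belief propagation for the minimisation of $\|x\|_p$ under the constraint $y=Ax$, where $A$ is an $m\times N$ matrix with independent sub-Gaussian entries. For every $p>0$ we prove that all the messages stay within $N^{-1/2+o(1)}$, in total variation, of explicit densities driven by approximate message passing. This holds for $o(\log N/\log\log N)$ iterations, and the exponent $1/2$ is optimal.

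For $p=1$ this answers a question of Donoho, Maleki and Montanari. Genovese and Piana treated $p=2$ and a fixed number of iterations. In that case our result supplies a reaction term missing from their equation.
\end{abstract}

\maketitle

\section{Introduction}

This paper derives the approximate message passing (AMP) equations from belief propagation (BP) for all $\ell_p$ priors. Donoho, Maleki and Montanari \cite{DMM1,DMM2} introduced AMP as a simplification of BP for basis pursuit: BP updates $mN$ probability densities, while AMP updates two vectors. Their computation concerns a single step. In \cite[Sect.~III-E]{DMM2} they leave open whether the errors remain negligible when the steps are composed.

AMP itself is well understood. Its state evolution was established in \cite{Bolt,BM} for Gaussian matrices and extended to other laws in \cite{BLM}. For Gaussian matrices it holds for $o(\log N/\log\log N)$ iterations \cite{RV}, and for longer in particular models \cite{LW}. Entrywise results, with errors $(\log N)^{Ct^3}N^{-1/2}$ at time $t$, are in \cite{BHX,Han}.

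Less is known about the link with BP. Gaussian approximations of the messages have been analysed on trees and on sparse, locally tree-like graphs \cite{Ran1,CMW}. On dense graphs, AMP is known to be equivalent to certain iterations with real-valued messages: non-backtracking ones with polynomial updates \cite{BLM,JP}, and the cavity iteration of \cite{CT}. These start after the Gaussian approximation has been made. The only work we know that follows the density-valued messages on the complete bipartite graph is by Genovese and Piana \cite{GP}. It covers $p=2$ and a fixed number of iterations, by perturbing around an exactly Gaussian solution of BP. No such solution exists for $p\neq2$.

We treat all $p>0$, including basis pursuit and the non-convex range $p<1$, and we let the number of iterations grow. As in \cite{GP}, we do not ask whether BP computes the true marginals of the Gibbs measure.

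\subsection{Set up}
Fix $p,\beta>0$ and $M\ge2$. The BP equations for the weight $e^{-\beta\|x\|_p^p}$ on $\{x:Ax=y\}$ are as follows. Let $\xi\ja$, $j\in[N]$, be independent with densities $\nu^t\ja$, and let $f^t\ai$ be the continuous density of $\sum_{j\ne i}A_{aj}\xi\ja$. Then
\begin{equation}\label{BP}
\hat\nu^t\ai(s)=f^t\ai(y_a-A_{ai}s),\qquad
\nu^{t+1}\ia(s)\propto e^{-\beta|s|^p}\prod_{b\ne a}\hat\nu^t\bi(s).
\end{equation}
We do not normalise $\hat\nu$, so entries of $A$ may vanish. The first three cumulants of $\nu^t\ia$ are denoted by $x^t\ia,v^t\ia,\gamma^t\ia$. Our assumptions are these.
\begin{itemize}
\item[(A1)] $\delta:=m/N\in[1/M,1-1/M]$. The entries of $A$ are independent and centred, with variance $1/m$ and $\EE\exp(mA_{ai}^2/M)\le2$.
\item[(A2)] $y=Ax^\circ+w$, where $x^\circ,w$ are deterministic and $\|x^\circ\|_\infty,\|w\|_\infty\le M$.
\item[(A3)] The $\nu^0\ia$ are deterministic densities bounded by $M$, with mean zero, common variance $v^0$ and fourth moment at most $M$. If $x^\circ\ne0$, we also require $\int e^{|s|^{1/M}}\nu^0\ia(s)\,ds\le M$.
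\end{itemize}
The setting of \cite{GP} is contained in the case $x^\circ=0$. Compressed sensing corresponds to $w=0$.

For $h\in\R$ and $\Lambda>0$ consider the probability density
\[
\rho_{h,\Lambda}(s)\propto\exp\big(-\beta|s|^p+hs-\Lambda s^2/2\big),
\]
and let $\kk_j(h,\Lambda)$ be its $j$-th cumulant. Write $\bE$ for the expectation over a standard Gaussian $G$ and an independent, uniformly chosen coordinate $\mathsf x$ of $x^\circ$. The state evolution starts from $V_0=v^0/\delta$ and $\tau_0^2=(\|w\|_2^2+\|x^\circ\|_2^2)/m$. With $\eta_t(r):=\kk_1(r/V_t,1/V_t)$, it reads
\begin{equation}\label{SE}
V_{t+1}=\frac{V_t}{\delta}\bE\,\eta_t'(\mathsf x+\tau_tG),\qquad
\tau_{t+1}^2=\frac{\|w\|_2^2}{m}+\frac1\delta\bE\big(\eta_t(\mathsf x+\tau_tG)-\mathsf x\big)^2 .
\end{equation}
The AMP equations are $X^0=0$, $Z^0=y$ and
\begin{equation}\label{AMP}
R^t=X^t+A^TZ^t,\qquad X^{t+1}=\eta_t(R^t),\qquad Z^{t+1}=y-AX^{t+1}+\frac{V_{t+1}}{V_t}Z^t .
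\end{equation}

\subsection{Main result}

\begin{theorem}\label{main}
Let $p,\beta>0$ and assume \textup{(A1)--(A3)}. There is $C_\star=C_\star(p,\beta,M)$ with the following property. Let $N\ge C_\star$, an integer $T\ge1$ and $L\ge\log N$ satisfy
\[
\mathsf e:=L^{C_\star T}N^{-1/2}\le1 .
\]
Then, with probability at least $1-e^{-L}$, BP is well defined up to time $T$, and for all $0\le t<T$, $i\in[N]$ and $a\in[m]$,
\begin{gather}
\int(1+s^2)\big|\nu^{t+1}\ia(s)-\rho_{R^t_i/V_t,\,1/V_t}(s)\big|\,ds\le\mathsf e,\label{main1}\\
|x^{t+1}\ia-X_i^{t+1}|+|v^{t+1}\ia-V_t\eta_t'(R_i^t)|\le\mathsf e,\label{main2}\\
\Big|\frac1m\sum_j\eta_t'(R_j^t)-\frac{V_{t+1}}{V_t}\Big|+\Big|\frac{\|w\|_2^2+\|X^{t+1}-x^\circ\|_2^2}{m}-\tau_{t+1}^2\Big|\le\mathsf e.\label{main3}
\end{gather}
\end{theorem}

\begin{proof}
Insert Proposition \ref{shadow} into \eqref{v4} to get \eqref{main1}. Since $|X_i^{t+1}|\le|R^t_i|\le L^C$, the same bound gives \eqref{main2}. The estimate \eqref{main3} is part of Proposition \ref{stab}.
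\end{proof}

With $L=\log N$, the error is $N^{-1/2+o(1)}$ whenever $T=o(\log N/\log\log N)$. For fixed $T$ one may take $L$ to be a small power of $N$, which gives stretched exponential probabilities as in \cite{GP}. The sequence $X^t$ solves \eqref{AMP} exactly. We need none of the assumptions of \cite{GP} on identical distribution, symmetry, hypercontractivity or absence of an atom at zero.

The exponent $1/2$ cannot be improved. Take $x^\circ=0$, $y=(1,\dots,1)$ and entries $\pm m^{-1/2}$. By \eqref{v2},
\[
x^1\ia-x^1_{i\to b}=-(A_{ai}-A_{bi})\eta_0'(R^0_i)+O(N^{-1+o(1)}),
\]
so two messages leaving one node already differ by order $N^{-1/2}$.

For $p=1$ we can pass to zero temperature. Let $\eta_\infty(r;\theta)=\operatorname{sign}(r)(|r|-\theta)_+$. The algorithm \cite[(14)--(16)]{DMM2} starts from $\hat X^0=0$, $\hat Z^0=y$, $\theta_0>0$ and iterates
\begin{gather*}
\hat R^t=\hat X^t+A^T\hat Z^t,\qquad \hat X^{t+1}=\eta_\infty(\hat R^t;\theta_t),\qquad \hat b_t=\tfrac1m\#\{i:|\hat R_i^t|>\theta_t\},\\
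\hat Z^{t+1}=y-A\hat X^{t+1}+\hat b_t\hat Z^t,\qquad\theta_{t+1}=\hat b_t\theta_t .
\end{gather*}

\begin{corollary}\label{cor1}
Let $p=1$, assume \textup{(A1)}, \textup{(A2)} and $\tau_0\ge1/M$. Assume \textup{(A3)} with $v^0=\delta\theta_0/\beta$ and a constant that may depend on $\beta$. Then for all $t$ and $\alpha>0$,
\[
\lim_{\beta\to\infty}\limsup_{N\to\infty}\PP\Big(\max_a\frac1N\sum_i|x^t\ia-\hat X_i^t|^2>\alpha\Big)=0 .
\]
\end{corollary}

\begin{corollary}\label{cor2}
Let $p=2$ and $\Delta_t=(1+2\beta V_t)^{-1}$. Then $V_{t+1}=V_t\Delta_t/\delta$, $X^1=\Delta_0A^Ty$, and for $t\ge1$
\begin{equation}\label{heavy}
X^{t+1}=X^t+\Delta_tA^T(y-AX^t)+\frac{\Delta_t\Delta_{t-1}}{\delta}(X^t-X^{t-1}).
\end{equation}
Suppose also that $x^\circ=0$, that $\delta$ converges, and that $\sqrt mA$ has i.i.d.\ entries with a fixed law. Let $x^\star=A^T(AA^T)^{-1}y$. Then for every $\beta>0$ and fixed $i,a$, we have $x^t\ia-x_i^\star\to0$ in probability when $t\to\infty$ with $t=o(\log N/\log\log N)$.
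\end{corollary}

\begin{remark}\label{rem}
For $p=2$ the variance in \eqref{main2} is $\delta V_{t+1}$, in agreement with \cite[Theorem 1.1]{GP}. The equation for the means, \cite[(1.15)]{GP}, lacks the last term of \eqref{heavy} and cannot hold as printed. At $t=1$ that term is $\delta^{-1}\Delta_1\Delta_0^2A^Ty$. Its Euclidean norm has order $\sqrt N$ if $\|y\|_2\asymp\sqrt N$, whereas entrywise errors $N^{-1/2+o(1)}$ account for only $N^{o(1)}$. The term comes from
\[
\sum_{b,j}A_{bi}A_{bj}(x^1_{j\to b}-X^1_j)\approx-\Delta_0\sum_bA_{bi}y_b\sum_jA_{bj}^2\approx-X_i^1/\delta ,
\]
which is the Onsager reaction and is treated as negligible in \cite{GP}.
\end{remark}

\subsection{Overview of the proof}
An error that depends on the edge $(j,a)$ can be amplified by $\sqrt N$ in the sum $\sum_jA_{aj}x\ja$. An error that depends only on $j$ is controlled by $\|A\|_\op$. We therefore attach a few exact quantities to each node of the factor graph, and expand every message around them to second order in $A_{ai}$. The first order of this expansion is the heuristic computation of \cite{DMM2,Ran2}. At the factor nodes we use an Edgeworth expansion, as \cite{GP} do for the first iterate. We apply it to the derivatives of the logarithm of the density, which is why four moments suffice.

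The node quantities then solve the AMP equations with errors of size $N^{-1/2}$. These errors depend on $A$, so in general they could add up to order one in a single coordinate. The second-order terms show that they have a special form. Up to $N^{-1}$, they are built from the AMP orbit by a few entrywise products and multiplications by entrywise powers of $A$. We prove that AMP is stable in $\ell_\infty$ under all errors of this form. As a result, every probabilistic estimate concerns AMP alone, and the analysis of BP is deterministic. We never track how $x^t\ja$ depends on $A_{aj}$, which is the obstacle identified in \cite[Sect.~1.3]{GP}.

The stability proof removes one node at a time. The leave-one-out representation of AMP, and its reduction to traces of the linearised iteration, are due to Bao, Han and Xu \cite{BHX}. Delocalisation of derivatives is central in \cite{Han}. We prove the versions we need, with $t$ in place of $t^3$ in the exponent.

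\subsection{Outline of the paper}
Section \ref{s2} proves the stability of AMP. Sections \ref{s3} and \ref{s4} analyse the two halves of a BP step, and Section \ref{s5} closes the induction. The corollaries are proved in Section \ref{s6}. Appendix \ref{aA} bounds the state evolution, and Appendix \ref{aB} contains the local limit theorem.

\subsection{Notations}
We put $\e=N^{-1/2}$. Constants $C,c$ depend only on $p,\beta,M$, and never on the time index. We write $\tO(\alpha)$ for a quantity bounded by $L^C\alpha$, entrywise in the case of vectors. The letter $K$ stands for $L^{CT}$, with $C$ changing between occurrences. By taking $C_\star$ large we may assume that $N$ and $L$ are large, that $T\le L$, and that every $K$ is below any prescribed small power of $N$. Products and functions of vectors are taken entrywise, and $A^{\circ j}$ is the entrywise power. The centred Gaussian density of variance $\Sigma$ is $\phi_\Sigma$.

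\section{Stability of the AMP iteration}\label{s2}

We index $\R^{N+m}$ by the disjoint union of $[N]$ and $[m]$, extend vectors by zero, and set $W=\left(\begin{smallmatrix}0&A^T\\A&0\end{smallmatrix}\right)$. Throughout, $q\le2T$. Let $I_q=[N]$ for even $q$ and $I_q=[m]$ for odd $q$. Put $F_{q,k}=0$ for $k\notin I_q$ and
\[
F_{0,i}=x_i^\circ,\qquad F_{2t+1,a}(u)=u+w_a,\qquad F_{2t+2,i}(u)=x_i^\circ-\eta_t(x_i^\circ+u).
\]
Define $\sigma_0=0$ and
\[
\sigma_{q+1}^2=\frac1m\sum_k\bE F_{q,k}(\sigma_qG)^2,\qquad b_q=\frac1m\sum_k\bE F'_{q,k}(\sigma_qG).
\]
Then $\sigma_{2t+2}=\tau_t$, $b_0=0$, $b_{2t+1}=1$ and $b_{2t+2}=-V_{t+1}/V_t$. By Appendix \ref{aA}, the numbers $V_t^{\pm1}$, $\sigma_q$, $b_q$, $F_{q,k}(0)$ and the first four derivatives of $F_{q,k}$ are $\tO(1)$.

The \emph{orbit forced by} $(e^q)$ is given by $\tilde u^0=0$ and
\begin{equation}\label{forced}
\tilde u^{q+1}=WF_q(\tilde u^q)-b_qF_{q-1}(\tilde u^{q-1})+e^{q+1}.
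\end{equation}
By \eqref{AMP}, the unforced orbit is $u^{2t+1}=Z^t-w$, $u^{2t+2}=R^t-x^\circ$.

We now describe the admissible errors. We use the four symmetric matrices
\[
W,\qquad H_2=\sqrt N(W^{\circ2}-\EE W^{\circ2}),\qquad H_3=\sqrt NW^{\circ3},\qquad H_3',
\]
where $H_3'$ is $H_3$ with the entries $(a,i)$ and $(i,a)$ multiplied by $\gamma^0\ia$. The \emph{generators} are $\mathbf1_{[N]}$, $\mathbf1_{[m]}$ and, for $t<T$, the vector $Z^t$ and the values of $\kk_1,\kk_2,\kk_3,\partial_\Lambda\kk_1$ at $(R^t/V_t,1/V_t)$. A \emph{word} is a vector obtained from generators by at most $20$ operations, each being an entrywise product or a multiplication by one of the four matrices. A vector is \emph{regular} if it can be written as
\[
\sum_lc_l\mathsf s_l+\mathsf s',\qquad\text{with words $\mathsf s_l$},\quad\sum_l|c_l|\le K,\quad\|\mathsf s'\|_2\le K.
\]
Here $c_l$ and $\mathsf s'$ may depend on $A$ in any way. For Corollary \ref{cor1} we also fix a set $\Psi$ of at most $L$ functions with $C^3$ norm at most $L$.

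\begin{proposition}\label{stab}
There is an event $\Omega$ of probability at least $1-e^{-2L}$ on which the following hold.
\begin{itemize}
\item[(i)] The four matrices have operator norm $\tO(1)$. Also $|A_{ai}|\le L^2\e$ and $\sum_aA_{ai}^2\le2$. For a constant $c_0\in(0,1)$, every row and column of $A$ has at least $c_0N$ \emph{typical} entries, meaning $1/2\le\sqrt m|A_{ai}|\le1/c_0$.
\item[(ii)] For $t<T$ we have $Z^t,R^t=\tO(1)$, and the left side of \eqref{main3} is at most $K\e$. For $\psi\in\Psi$, $\frac1N\sum_i\psi(R_i^t)=\bE\psi(\mathsf x+\tau_tG)+O(K\e)$.
\item[(iii)] Regular vectors have entries $O(K)$. Sums, products and multiplication by the four matrices preserve regularity, as long as the bound on the number of operations is respected.
\item[(iv)] If $e^s/\e$ is regular for all $s\le q$, then $\|\tilde u^q-u^q\|_\infty\le K\e$.
\end{itemize}
\end{proposition}

Let $D_q=\operatorname{diag}F_q'(u^q)$. The propagators of the linearised iteration are
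\[
J^{s-1,s}=0,\qquad J^{s,s}=I,\qquad J^{q+1,s}=WD_qJ^{q,s}-b_qD_{q-1}J^{q-1,s}.
\]

\begin{lemma}\label{lin}
Let $\|W\|_\op=\tO(1)$ and $d^q=\sum_{s=1}^qJ^{q,s}e^s$. Then $\|J^{q,s}\|_\op\le K$, $\|u^q\|_2\le K\sqrt N$, and
\[
\|\tilde u^q-u^q\|_2\le\sum_{s\le q}L^{C(q-s)}\|e^s\|_2,\qquad
\|\tilde u^q-u^q-d^q\|_2\le K\sqrt N\max_{s<q}\|d^s\|_\infty^2 .
\]
\end{lemma}

\begin{proof}
One step of \eqref{forced} is $L^C$-Lipschitz in $\ell_2$, which gives the first three bounds. By Taylor's formula, $u+d$ is a forced orbit whose forcing up to time $q$ differs from $e$ by at most $L^C\sqrt N\max_{s<q}\|d^s\|_\infty^2$ in $\ell_2$. The Lipschitz bound applied to $\tilde u$ and $u+d$ gives the last claim.
\end{proof}

For a node $k$, let $W_{(k)}$ be $W$ with row and column $k$ deleted, and let $W_k$ be the deleted column. A subscript $(k)$ marks an object built from $W_{(k)}$ with the same $F_q$ and $b_q$. When a full vector is compared with such an object, its $k$-th coordinate is discarded.

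If a vector $\mathsf v$ and a matrix $B$ depend only on $W_{(k)}$, the Hoeffding, Bernstein and Hanson--Wright inequalities \cite{Ver} give
\begin{equation}\label{LD}
\begin{gathered}
|W_k\cdot\mathsf v|\le L^2\e\|\mathsf v\|_2,\qquad|(H_2)_k\cdot\mathsf v|\le L^4\e\|\mathsf v\|_2,\\
\Big|W_k^TBW_k-\sum_lB_{ll}\EE W_{kl}^2\Big|\le L^4\e\|B\|_\op,
\end{gathered}
\end{equation}
except with probability $Ce^{-cL^4}$.

Statement (i) fails with probability at most $N^Ce^{-cL^4}$. The entries and column norms are controlled by (A1) and Bernstein's inequality. The norms of $W$ and $H_2$ follow from the sub-exponential matrix Bernstein inequality \cite[Theorem 6.2]{Tro}, with variance parameter $O(1)$ and scale $O(\e)$. Those of $H_3,H_3'$ follow from their absolute row sums. Each entry is typical with probability bounded below by (A1), so Chernoff's bound gives the count.

We will use \eqref{LD} for at most $N^C$ choices of $k,\mathsf v,B$, all fixed in advance. Let $\Omega_1$ be the event on which these bounds and (i) hold. Then $\PP(\Omega_1^c)\le e^{-L^3}$. Set
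\[
\zeta_k^q=W_k\cdot F_q(u_{(k)}^q),\qquad\Gamma_{q,s}=\tfrac1m\tr(D_qJ^{q,s})-b_q1_{\{s=q\}} .
\]

\begin{lemma}\label{cav}
On $\Omega_1$ we have $\|u^q\|_\infty\le K$, and for every $k$
\begin{equation}\label{cav1}
\Big\|u^q-u^q_{(k)}-\sum_{s=1}^qJ_{(k)}^{q,s}W_kF_{s-1,k}(u_k^{s-1})\Big\|_2\le K\e,\qquad\|u^q-u^q_{(k)}\|_\infty\le K\e .
\end{equation}
For $k\in I_{q+1}$,
\begin{equation}\label{cav2}
u_k^{q+1}=\zeta_k^q+\sum_{s=1}^q\Gamma_{q,s}F_{s-1,k}(u_k^{s-1})+O(K\e).
\end{equation}
For such $k$ and $s\le q$ there is a matrix $B$ with $\|B-D_{q,(k)}J^{q,s}_{(k)}\|_\op\le K\e$ such that, for every vector $e$,
\begin{equation}\label{cav3}
(J^{q+1,s}e)_k=W_k^TBe+\sum_{r=s+1}^q\big(\Gamma_{q,r}+O(K\e)\big)(D_{r-1}J^{r-1,s}e)_k .
\end{equation}
In the first term on the right, the $k$-th coordinate of $e$ is discarded.
\end{lemma}

\begin{proof}
Away from $k$, the vector $u^q$ is the orbit of $W_{(k)}$ forced by $e^s=W_kF_{s-1,k}(u_k^{s-1})$. At $k$,
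\begin{equation}\label{atk}
u_k^{q+1}=W_k\cdot F_q(u^q)-b_qF_{q-1,k}(u_k^{q-1}).
\end{equation}
By \eqref{LD}, $|\zeta_k^q|\le K$. Lemma \ref{lin} then gives
\[
|u_k^{q+1}|\le K+\sum_{s<q}L^{C(q+1-s)}|u_k^s|,
\]
and hence $|u_k^q|\le K$. Applying \eqref{LD} to the rows of $J_{(k)}^{q,s}$ yields $\|J^{q,s}_{(k)}W_k\|_\infty\le K\e$. Now \eqref{cav1} follows from the last bound of Lemma \ref{lin}.

Pad the cavity matrices with zeros. Both $W-W_{(k)}$ and $D_q-D_{q,(k)}$ have Hilbert--Schmidt norm at most $K$. By the recursion, so does $D_qJ^{q,s}-D_{q,(k)}J_{(k)}^{q,s}$, whose trace is therefore at most $K\sqrt N$ in modulus. Since $D_q$ is supported on $I_q$, \eqref{LD} gives for $k\in I_{q+1}$
\begin{equation}\label{HW}
W_k^TD_{q,(k)}J^{q,s}_{(k)}W_k=\tfrac1m\tr(D_qJ^{q,s})+O(K\e).
\end{equation}
By \eqref{cav1}, $F_q(u^q)=F_q(u^q_{(k)})+D_{q,(k)}(u^q-u^q_{(k)})$ up to $K\e$ in $\ell_2$. Inserting this, \eqref{cav1} and \eqref{HW} into \eqref{atk} proves \eqref{cav2}.

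Let $\tilde J$ be the propagator built from $W_{(k)}$ and the restrictions of the $D_q$. By \eqref{cav1} and the recursion, $\|\tilde J^{q,s}-J^{q,s}_{(k)}\|_\op\le K\e$. Away from $k$,
\[
J^{q,s}e=\tilde J^{q,s}e+\sum_{r=s+1}^q\tilde J^{q,r}W_k\,(D_{r-1}J^{r-1,s}e)_k .
\]
Insert this in the $k$-th row of the recursion for $J^{q+1,s}e$ and use \eqref{HW}. This gives \eqref{cav3} with $B=D_q\tilde J^{q,s}$.
\end{proof}

Let $\Theta=L^3(1+\max_q\sigma_q)=\tO(1)$. Let $\chi$ be a smooth cutoff, equal to $1$ on $[-\Theta,\Theta]$ and supported in $[-2\Theta,2\Theta]$. The \emph{test families} $(\psi_l)_{l\in I_q}$ at time $q$ are $F_{q,l}'$, $\chi F_{q,l}^2$ and, for even $q$, $\psi(x_l^\circ+\cdot)$ with $\psi\in\Psi$. Their $C^3$ norms are $\tO(1)$.

\begin{lemma}\label{conc}
For a test family, let $\Phi=\frac1m\sum_l\psi_l(u_l^q)$. Then $|\Phi-\EE\Phi|\le K\e$ with probability at least $1-e^{-3L}$.
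\end{lemma}

\begin{proof}
On $\Omega_1$, Taylor's formula and \eqref{cav1} give
\[
\Phi-\Phi_{(k)}=\frac1m\sum_{s\le q}\big(\psi'(u^q_{(k)})\cdot J^{q,s}_{(k)}W_k\big)F_{s-1,k}(u_k^{s-1})+O(K/N).
\]
This is $O(K/N)$ by \eqref{LD}. Since $\Phi-\Phi_{(k)}=\tO(1)$ always, its $L^r$ norm with $r=3L$ is at most $K/N$.

Reveal the columns of $A$ one at a time. As $\Phi_{(k)}$ does not depend on column $k$, the $k$-th martingale difference of $\Phi$ has $L^r$ norm at most $2K/N$. Burkholder's inequality gives $\|\Phi-\EE\Phi\|_{L^r}\le2rK\e$, and Markov's inequality concludes.
\end{proof}

Let $\Omega$ be the part of $\Omega_1$ on which Lemma \ref{conc} holds for all test families. Then $\PP(\Omega^c)\le e^{-2L}\le N^{-2}$.

\begin{lemma}\label{sel}
On $\Omega$ we have $\|u^q\|_\infty\le\Theta$ and $|\Gamma_{q,s}|\le K\e$. For every test family, $\Phi=\frac1m\sum_l\bE\psi_l(\sigma_qG)+O(K\e)$.
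\end{lemma}

\begin{proof}
Define deterministic numbers $\omega_0=0$ and $\omega_{q+1}=L^C\omega_q+K\e$, with $C,K$ large and independent of $q$. Then all $\omega_q$ are $O(K\e)$, with a larger $K$. We prove the lemma by induction with $\omega_q$ as the error, together with
\[
|J^{q,s}_{kk}|\le1,\qquad\big|\tfrac1m\|F_q(u^q)\|_2^2-\sigma_{q+1}^2\big|\le\omega_q .
\]
The case $q=0$ is trivial. Assume the claims up to $q$ and let $k\in I_{q+1}$.

Given $W_{(k)}$, the variable $\zeta_k^q$ is a sum of independent centred terms, with variance $\hat\sigma_k^2=\frac1m\|F_q(u^q_{(k)})\|_2^2$. On $\Omega$, \eqref{cav1} and \eqref{cav2} give
\[
|\hat\sigma_k^2-\sigma_{q+1}^2|+|u_k^{q+1}-\zeta_k^q|\le L^C\omega_q+K\e .
\]
Since $|\zeta_k^q|\le L^2\hat\sigma_k$ by \eqref{LD}, we get $|u_k^{q+1}|\le\Theta$.

Lindeberg's replacement argument, followed by Gaussian interpolation in the variance, gives
\[
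\big|\EE[\psi_k(\zeta_k^q)\mid W_{(k)}]-\bE\psi_k(\sigma_{q+1}G)\big|\le L^C\big(\e^3\|F_q(u^q_{(k)})\|_3^3+|\hat\sigma_k^2-\sigma_{q+1}^2|\big).
\]
The right side is at most $L^C\omega_q+K\e$ on $\Omega$, and the left side is always $\tO(1)$. Taking expectations,
\[
|\EE\psi_k(u_k^{q+1})-\bE\psi_k(\sigma_{q+1}G)|\le L^C\omega_q+K\e.
\]
With Lemma \ref{conc} this proves the claim on test families at time $q+1$. The family $F'_{q+1}$ bounds $\Gamma_{q+1,q+1}$. The family $\chi F_{q+1}^2$ gives the claim on $\|F_{q+1}(u^{q+1})\|_2^2$, because the cutoff changes the Gaussian expectation by less than $\e$.

Finally let $s\le q$. Take for $e$ the $k$-th basis vector in \eqref{cav3}. The first term vanishes, so $|J_{kk}^{q+1,s}|\le L^C\omega_q+K\e$. For $k\notin I_{q+1}$ the $k$-th row of $J^{q+1,s}$ is zero. This bounds $\Gamma_{q+1,s}$ and completes the induction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{stab}]
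Statement (i) holds on $\Omega_1$, and (ii) follows from Lemma \ref{sel}.

For a word $\mathsf s$, let $\mathsf s_{(k)}$ be built by the same operations from the cavity orbit and the minors of the four matrices. We claim that
\begin{equation}\label{word}
\|\mathsf s\|_\infty\le K,\qquad\|\mathsf s-\mathsf s_{(k)}\|_2\le K\quad\text{for all }k.
\end{equation}
For generators this follows from \eqref{cav1} and Lemma \ref{scalar}. It passes to products by the Leibniz rule. Let $H$ be one of the four matrices. Away from $k$,
\[
H\mathsf s-H_{(k)}\mathsf s_{(k)}=H_{(k)}(\mathsf s-\mathsf s_{(k)})+H_k\mathsf s_k,
\]
which has norm at most $K$. Also $(H\mathsf s)_k=H_k\cdot\mathsf s_{(k)}+O(K)=O(K)$, by \eqref{LD} for $W,H_2$ and by the row sums for $H_3,H_3'$. This proves \eqref{word}, and (iii) follows.

Now take a word $e=\mathsf s$ in \eqref{cav3}. By \eqref{word} and \eqref{LD},
\[
W_k^TB\mathsf s=W_k^TD_{q,(k)}J_{(k)}^{q,s}\mathsf s_{(k)}+O(K\e\|\mathsf s\|_2+K)=O(K).
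\]
The other coefficients in \eqref{cav3} are $O(K\e)$ by Lemma \ref{sel}. Hence $\|J^{q,s}\mathsf s\|_\infty\le K$. By linearity and $\|J^{q,s}\|_\op\le K$, the same holds for regular vectors. Under the assumption of (iv) we thus have $\|d^s\|_\infty\le K\e$ for $s\le q$, and Lemma \ref{lin} gives (iv).
\end{proof}

In Sections \ref{s3}--\ref{s5} the matrix $A$ is a fixed element of $\Omega$.

\section{Gaussian approximation at the factor nodes}\label{s3}

Let $f^t_a$ be the density of the full sum $\sum_jA_{aj}\xi\ja$, and put
\[
z^t_a=y_a-\sum_jA_{aj}x^t\ja,\qquad\Sigma^t_a=\sum_jA_{aj}^2v^t\ja,\qquad\kappa^t_a=\sum_jA_{aj}^3\gamma^t\ja .
\]
Under (A3) the densities need not be differentiable, so we use $f^\sharp:=f*\phi_{N^{-10}}$. Define
\[
g_a^t=-(\log f_a^{t,\sharp})'(y_a),\qquad\lambda_a^t=-(\log f_a^{t,\sharp})''(y_a).
\]
The same symbols with subscript $a\to i$ refer to the sum over $j\ne i$. The fields at the variable nodes are
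\[
h_i^t=\sum_aA_{ai}g^t\ai,\qquad\Lambda_i^t=\sum_aA_{ai}^2\lambda_a^t .
\]
Our induction uses the following conditions, where $c_1=1/(20M)$ and $C_1$ is fixed in Section \ref{s4}:
\begin{align*}
(\mathrm M_t)\quad&\sup\nu^t\ia+\int s^4\nu^t\ia\le L^{C_1},\quad\int_{|s|>N^{1/10}}s^4\nu^t\ia\le e^{-N^{c_1}}\quad\text{for all }i,a;\\
(\mathrm H_{2t+1})\quad&\|z^t-Z^t\|_\infty+\|\Sigma^t-V_t\|_\infty\le N^{-1/4};\\
(\mathrm H_{2t+2})\quad&\|h^t-R^t/V_t\|_\infty+\|\Lambda^t-1/V_t\|_\infty\le N^{-1/4}.
\end{align*}
If $t=0$ and $x^\circ=0$ we drop the tail bound from $(\mathrm M_t)$, and call this the \emph{exceptional case}. With this convention, (A3) implies $(\mathrm M_0)$.

\begin{proposition}\label{factor}
Assume $(\mathrm M_t)$ and $(\mathrm H_{2t+1})$. Then, omitting the index $t$,
\begin{gather}
\Sigma_ag_a=z_a-\tfrac12\kappa_a(g_a^2-\lambda_a)+\tO(\e^2),\qquad\Sigma_a\lambda_a=1+\tO(\e),\label{f1}\\
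g\ai=g_a+A_{ai}x\ia\lambda_a+A_{ai}^2v\ia g_a\lambda_a+\tO(\e^3).\label{f2}
\end{gather}
Moreover $\hat\nu\ai(0)>0$, and $\ell\ai(s):=\log(\hat\nu\ai(s)/\hat\nu\ai(0))$ satisfies
\begin{align}
\ell\ai(s)&=A_{ai}g\ai s-\tfrac12A_{ai}^2\lambda_as^2+\tO\big(\e^4(1+|s|^3)\big)&&\text{for }|s|\le N^{2/5},\label{f3}\\
\sum_b\ell\bi(s)&\le-N^{3/4}&&\text{for }|s|\ge N^{2/5}.\label{f4}
\end{align}
In \eqref{f4} any one index $b$ may be left out.
\end{proposition}

\begin{proof}
\emph{Local expansion.} Put $\varrho=1+\max_aZ_a^2/V$ and $U^2=\varrho\log L$. We apply Theorem \ref{LLT} to $f_a$ and $f\ai$, with this $U$ and $B=L^C$. In the exceptional case $Z=w$, so $\varrho\le C$ and $U^2\le\log B$.

Let $(f,z,\Sigma,\kappa)$ carry either subscript $a$ or $a\to i$, and note that $\kappa=\tO(\e)$. If $|d|\le N^{-1/20}$, then $u=z+d$ satisfies $|u|\le U\sqrt\Sigma$. Hence $f(y_a+d)=f^\sharp(y_a+d)(1+O(N^{-8}))$ and
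\begin{equation}\label{edge}
f^\sharp(y_a+d)=\phi_\Sigma(u)\Big(1+\frac\kappa6\Big(\frac{u^3}{\Sigma^3}-\frac{3u}{\Sigma^2}\Big)+\tO(\e^2)\Big),
\end{equation}
where the first four derivatives of the error are also $\tO(\e^2)$. Therefore $(\log f^\sharp)'''=\tO(\e)$ on this interval, and
\[
g=\frac z\Sigma-\frac\kappa2\Big(\frac{z^2}{\Sigma^3}-\frac1{\Sigma^2}\Big)+\tO(\e^2),\qquad\lambda=\frac1\Sigma-\frac{\kappa z}{\Sigma^3}+\tO(\e^2).
\]
This proves \eqref{f1}. Removing the summand $i$ changes $z,\Sigma,\kappa$ by $\tO(\e),\tO(\e^2),\tO(\e^3)$ respectively, so $\lambda\ai=\lambda_a+\tO(\e^2)$. Taylor's formula for $\log f^\sharp\ai$ now gives \eqref{f3}.

\emph{Removing one summand.} We have the exact identity $f_a^\sharp(y)=E f^\sharp\ai(y-A_{ai}\xi)$, where $\xi\sim\nu\ia$. Put $G_l=(-1)^l(f\ai^\sharp)^{(l)}(y_a)/f^\sharp\ai(y_a)$. For $l=0,1$, Taylor's formula gives
\[
(-1)^l\frac{(f_a^\sharp)^{(l)}(y_a)}{f^\sharp\ai(y_a)}=G_l+A_{ai}G_{l+1}E\xi+\tfrac12A_{ai}^2G_{l+2}E\xi^2+\tO(\e^3).
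\]
To justify the remainder, note that the derivatives of $f^\sharp\ai$ up to order four are $\tO(1)$ on $\R$. In the exceptional case this suffices, since $f^\sharp\ai(y_a)\ge c$. Otherwise we use \eqref{edge} on $\{|\xi|\le N^{1/10}\}$. The complement is negligible by $(\mathrm M_t)$, since $f^\sharp\ai(y_a)\ge e^{-L^C}$.

With $g,\lambda$ the values for $a\to i$, we have $G_1=g$, $G_2=g^2-\lambda$ and $G_3=g^3-3g\lambda+\tO(\e)$. Dividing the expansion for $l=1$ by that for $l=0$ gives
\[
g_a=g-A_{ai}x\ia\lambda-A_{ai}^2v\ia g\lambda+\tO(\e^3),
\]
and \eqref{f2} follows.

\emph{Large $s$.} By Theorem \ref{LLT}, for every $d$,
\[
f\bi(y_b+d)\le\frac{1+\tO(\e)}{\sqrt{2\pi\Sigma\bi}}\exp\Big(-\frac12\min\Big\{\frac{(z\bi+d)^2}{\Sigma\bi},U^2\Big\}\Big).
\]
Put $\zeta_b=Z_b/\sqrt V$ and $k_b=A_{bi}s/\sqrt V$. Dividing by $f\bi(y_b)$ and using $(\mathrm H_{2t+1})$,
\[
2\ell\bi(s)\le Y_b+\tO(N^{-1/4}),\qquad Y_b:=\zeta_b^2-\min\{(\zeta_b-k_b)^2,U^2\}.
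\]
The errors sum to $\tO(N^{3/4})$, so it suffices to prove $\sum_bY_b\le-L^{-C}N^{4/5}$. At least $c_2m$ indices of the sum are typical, where $c_2=c_0/2$. Set $\sigma^2=s^2/(mV)$.

Suppose $\sigma^2\ge32\varrho/c_2$. For typical $b$, the minimum in $Y_b$ is at least $\min\{\sigma^2/16,U^2\}\ge2\varrho/c_2$. Since $\zeta_b^2\le\varrho$ for all $b$, we get $\sum_bY_b\le-m\varrho\le-m$.

Suppose $\sigma^2<32\varrho/c_2$. If $|k_b|\le U/2$, then $Y_b=2\zeta_bk_b-k_b^2$. This covers all typical $b$, as $L$ is large. If $|k_b|>U/2$, then
\[
Y_b\le0\le2\zeta_bk_b+4k_b^2/\sqrt{\log L}.
\]
Since $A^TZ=R-X=\tO(1)$, we have $\sum_b\zeta_bk_b=\tO(|s|)$. Therefore
\[
\sum_bY_b\le\tO(|s|)-\Big(\frac{c_2}4-\frac8{\sqrt{\log L}}\Big)\frac{s^2}V\le-L^{-C}N^{4/5}.\qedhere
\]
\end{proof}

\section{Expansion at the variable nodes}\label{s4}

Let $\nu_i^{t+1}\propto e^{-\beta|s|^p}\prod_{b}\hat\nu^t\bi$ be the full belief at node $i$. Its first three cumulants are $x_i^{t+1},v_i^{t+1},\gamma_i^{t+1}$.

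\begin{proposition}\label{variable}
If $C_1$ is large enough, then $(\mathrm M_t)$, $(\mathrm H_{2t+1})$ and $(\mathrm H_{2t+2})$ imply that the messages at time $t+1$ are well defined and satisfy $(\mathrm M_{t+1})$. Moreover, with $g,\lambda,h,\Lambda$ at time $t$, and $x,v,\gamma$ at time $t+1$ unless indicated,
\begin{gather}
(x_i,v_i,\gamma_i)=(\kk_1,\kk_2,\kk_3)(h_i,\Lambda_i)+\tO(\e^2),\label{v1}\\
x\ia=x_i-A_{ai}g_av_i+A_{ai}^2\big(\tfrac12\gamma_i(g_a^2+\lambda_a)+\lambda_av_i(x_i-x^t\ia)\big)+\tO(\e^3),\label{v2}\\
v\ia=v_i-A_{ai}g_a\gamma_i+\tO(\e^2),\qquad\gamma\ia=\gamma_i+\tO(\e),\label{v3}\\
\int(1+s^2)|\nu^{t+1}\ia-\rho_{R^t_i/V_t,1/V_t}|=\tO\big(\e+|h_i-R_i^t/V_t|+|\Lambda_i-1/V_t|\big).\label{v4}
\end{gather}
\end{proposition}

\begin{proof}
By $(\mathrm H_{2t+2})$ and Proposition \ref{stab}, we have $|h_i|,\Lambda_i^{\pm1}\le L^{C_0}$, where $C_0\ge1$ does not depend on $C_1$. Consider the four densities $\nu_i^{t+1}$, $\nu^{t+1}\ia$, $\rho_{h_i,\Lambda_i}$ and $\rho_{R^t_i/V_t,1/V_t}$. By \eqref{f3} and \eqref{f4}, each is proportional to $e^{-\beta|s|^p+\psi(s)}$, where
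\[
\psi(s)=h_is-\tfrac12\Lambda_is^2+O\big(N^{-1/5}(1+s^2)\big)\quad\text{for }|s|\le N^{2/5},
\]
and $\psi\le-N^{3/4}$ elsewhere. The normalising integral is thus finite, and the interval $|s|\le L^{-C_0}$ shows that it is at least $cL^{-C_0}$.

Put $S=L^{4C_0}$. For $S\le|s|\le N^{2/5}$ we have $\psi(s)\le-L^{-C_0}s^2/4$. Since $\int(1+s^4)e^{-\beta|s|^p}ds\le C$, the tail bound of $(\mathrm M_{t+1})$ follows. For the same reason, on $\{|s|\ge S\}$ each density is at most $1$, and its integral against $1+s^4$ is at most $N^{-3}$.

On $[-S,S]$, the logarithm of each density varies by at most $1$ over intervals of length $L^{-C}$, so the density is at most $3L^C$. Here $C$ depends only on $C_0,p,\beta$. The fourth moment is at most $S^4+1$. This proves $(\mathrm M_{t+1})$ with a constant $C_1$ determined by $C_0,p,\beta$, so it does not grow with $t$.

For the remaining claims we may restrict all four densities to $[-S,S]$. There, summing \eqref{f3} gives $\nu_i^{t+1}=\rho_{h_i,\Lambda_i}(1+\tO(\e^2))$, which is \eqref{v1}. Comparing the exponents $\psi$ in the same way gives \eqref{v4}.

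Finally, $\nu^{t+1}\ia\propto\nu_i^{t+1}\exp(\alpha s+\alpha's^2+\tO(\e^4))$, with $\alpha=-A_{ai}g\ai$ and $\alpha'=A_{ai}^2\lambda_a/2$. The covariance of $s$ and $s^2$ under $\nu_i^{t+1}$ is $\gamma_i+2x_iv_i$. Expanding the exponential,
\[
x\ia=x_i+\alpha v_i+\tfrac12\alpha^2\gamma_i+\alpha'(\gamma_i+2x_iv_i)+\tO(\e^3).
\]
Likewise $v\ia=v_i+\alpha\gamma_i+\tO(\e^2)$ and $\gamma\ia=\gamma_i+\tO(\e)$. Substituting \eqref{f2} yields \eqref{v2} and \eqref{v3}.
\end{proof}

\section{Shadowing of the AMP orbit}\label{s5}

\begin{proposition}\label{shadow}
On $\Omega$, condition $(\mathrm M_t)$ holds for $t\le T$. Condition $(\mathrm H_q)$ holds for $q\le2T$, with $K\e$ in place of $N^{-1/4}$.
\end{proposition}

We first obtain closed equations for the node quantities. Put $r^t=V_th^t$, $x_i^0=0$, $v_i^0=v^0$ and $g^{-1}=0$. We call the vectors $g^t,\lambda^t,x^t,v^t,\gamma^t$ the \emph{outputs}. The symbol $\mathsf C$ denotes a sum of boundedly many vectors $\e\,\mathsf p\,(H\mathsf p')$, with scalar coefficients $\tO(1)$. Here $H\in\{H_3,H_3'\}$, and $\mathsf p,\mathsf p'$ are products of at most three outputs or indicator vectors. The outputs that occur below are $\tO(1)$ by \eqref{f1} and \eqref{v1}, so $\mathsf C=\tO(\e)$.

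\begin{lemma}\label{closed}
If $(\mathrm H_1),\dots,(\mathrm H_{2t+1})$ hold, then
\begin{align}
\mathsf a^t:=V_tg^t-z^t&=(V_t-\Sigma^t)g^t+\mathsf C+\tO(\e^2),\label{c1}\\
r^t&=x^t+V_tA^Tg^t+(V_t\Lambda^t-1)x^t+\mathsf C+\tO(\e^2),\label{c2}\\
\Lambda^t-1/V_t&=\Big(\frac1m\sum_a\lambda_a^t-\frac1{V_t}\Big)\mathbf1_{[N]}+\e H_2\lambda^t.\label{c3}
\end{align}
If $(\mathrm H_{2t+2})$ holds too, then with $\mathsf c^{t+1}:=x^{t+1}-\eta_t(r^t)$,
\begin{align}
\mathsf c^{t+1}&=\partial_\Lambda\kk_1(h^t,1/V_t)(\Lambda^t-1/V_t)+\tO\big(\e^2+(\Lambda^t-1/V_t)^2\big),\label{c4}\\
z^{t+1}&=y-Ax^{t+1}+\Sigma^{t+1}g^t+\mathsf C+\tO(\e^2),\label{c5}\\
\Sigma^{t+1}-V_{t+1}&=\Big(\frac1m\sum_iv_i^{t+1}-V_{t+1}\Big)\mathbf1_{[m]}+\e H_2v^{t+1}+\mathsf C+\tO(\e^2).\label{c6}
\end{align}
\end{lemma}

\begin{proof}
By Proposition \ref{variable}, $(\mathrm M_s)$ holds for $s\le t$. By \eqref{v3}, $\kappa^t=\e H_3\gamma^t+\tO(\e^2)$ for $t\ge1$, while $\kappa^0=\e H_3'\mathbf1_{[N]}$. So \eqref{c1} follows from \eqref{f1}.

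By \eqref{v2} at the previous step, or trivially if $t=0$, we have $x^t\ia=x_i^t-A_{ai}g_a^{t-1}v_i^t+\tO(\e^2)$. Multiply \eqref{f2} by $A_{ai}$ and sum over $a$:
\[
h_i^t=(A^Tg^t)_i+\Lambda_i^tx_i^t+v_i^t\sum_aA_{ai}^3\lambda_a^t(g_a^t-g_a^{t-1})+\tO(\e^2).
\]
This is \eqref{c2}. Equation \eqref{c3} is the definition of $\Lambda^t$, and \eqref{c4} follows from \eqref{v1} by Taylor's formula.

Summing \eqref{v3} against $A_{ai}^2$ gives $\Sigma^{t+1}=A^{\circ2}v^{t+1}+\mathsf C+\tO(\e^2)$, which is \eqref{c6}. Summing \eqref{v2} against $A_{ai}$, and using $x^t\ia=x^t_i+\tO(\e)$, gives
\[
z^{t+1}=y-Ax^{t+1}+(A^{\circ2}v^{t+1})g^t+\mathsf C+\tO(\e^2),
\]
and \eqref{c5} follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{shadow}]
We have $z^0=Z^0$ and $\Sigma^0-V_0=\e v^0H_2\mathbf1_{[N]}$, so the claim for $q=1$ follows from Proposition \ref{stab}(iii). Assume $(\mathrm H_1),\dots,(\mathrm H_q)$ with $q<2T$, in their original form with $N^{-1/4}$. We prove $(\mathrm H_{q+1})$ with error $K\e$. Since only the original form is assumed, $K$ does not depend on $q$.

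\emph{Step 1: a bound in $\ell_2$.} Put $\mathcal E_0=0$ and
\begin{align*}
\mathcal E_{2t+1}&=\|z^t-Z^t\|_2+\|\Sigma^t-V_t\|_2,\\
\mathcal E_{2t+2}&=\|r^t-R^t\|_2+\|\Lambda^t-1/V_t\|_2 .
\end{align*}
By \eqref{f1}, \eqref{v1} and Lemma \ref{scalar},
\begin{equation}\label{out}
\begin{aligned}
\|g^t-Z^t/V_t\|_2+\|\lambda^t-1/V_t\|_2&\le L^C(1+\mathcal E_{2t+1}),\\
\big\|(x^{t+1},v^{t+1},\gamma^{t+1})-(\kk_1,\kk_2,\kk_3)(R^t/V_t,1/V_t)\big\|_2&\le L^C(1+\mathcal E_{2t+2}),
\end{aligned}
\end{equation}
whenever the index of $\mathcal E$ is at most $q$.

By Cauchy--Schwarz, the scalar in brackets in \eqref{c3} is $\tO(\e(1+\mathcal E_{2t+1}))$. The one in \eqref{c6} is $O(K\e)+\tO(\e\,\mathcal E_{2t+2})$, by Proposition \ref{stab}(ii) and the identity $\kk_2(r/V_t,1/V_t)=V_t\eta_t'(r)$. This bounds the deviations of $\Lambda^t$ and $\Sigma^{t+1}$. Subtracting \eqref{AMP} from \eqref{c2} and \eqref{c5}, we obtain
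\[
\mathcal E_{s+1}\le K+L^C(\mathcal E_s+\mathcal E_{s-1}),\qquad1\le s\le q .
\]
Since $\mathcal E_1\le K$, it follows that $\mathcal E_s\le K$ for all $s\le q+1$.

\emph{Step 2: the errors are regular.} By \eqref{out} and Step 1, each output is within $K$ in $\ell_2$ of an $\tO(1)$ multiple of a generator. The same holds for $\partial_\Lambda\kk_1(h^t,1/V_t)$. These vectors are therefore regular, with no operation used.

Call a vector \emph{small} if it is $\e$ times a regular vector. Every $\mathsf C$ is small, and so is every vector with entries $O(K\e^2)$. By \eqref{c3}, \eqref{c6} and Step 1, the deviations $\Lambda^t-1/V_t$ and $\Sigma^t-V_t$ that occur in $(\mathrm H_1),\dots,(\mathrm H_{q+1})$ are small. In particular their entries are $O(K\e)$. By \eqref{c1} and \eqref{c4}, $\mathsf a^t$ is small for $2t+1\le q$, and $\mathsf c^{t+1}$ is small for $2t+2\le q$.

\emph{Step 3: a bound in $\ell_\infty$.} Put $\tilde u^{2t+1}=z^t-w$, $\tilde u^{2t+2}=r^t-x^\circ$ and $\mathsf c^0=0$. By \eqref{c2} and \eqref{c5}, up to time $q+1$ this is the orbit \eqref{forced} with $e^1=0$ and
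\begin{align*}
e^{2t+2}&=\mathsf c^t+A^T\mathsf a^t+(V_t\Lambda^t-1)x^t+\mathsf C+\tO(\e^2),\\
e^{2t+3}&=-A\mathsf c^{t+1}+\frac{V_{t+1}}{V_t}\mathsf a^t+(\Sigma^{t+1}-V_{t+1})g^t+\mathsf C+\tO(\e^2).
\end{align*}
By Step 2 these vectors are small, and their words use fewer than $20$ operations. Proposition \ref{stab}(iv) gives $\|\tilde u^{q+1}-u^{q+1}\|_\infty\le K\e$. Together with Step 2, this proves $(\mathrm H_{q+1})$ with error $K\e\le N^{-1/4}$.

The conditions $(\mathrm M_t)$ follow from Proposition \ref{variable}.
\end{proof}

\section{Analysis of the AMP equations for $p=1$ and $p=2$}\label{s6}

\begin{proof}[Proof of Corollary \ref{cor1}]
We take $L=\log N$. Here $o(1)$ tends to zero in probability as $N\to\infty$ and then $\beta\to\infty$. By Theorem \ref{main}, it suffices to show $\|X^t-\hat X^t\|_2=o(\sqrt N)$.

Let $(\bar\theta_t,\bar\tau_t)$ solve \eqref{SE}, starting from $(\theta_0,\tau_0)$, with $\bar\theta_t$ in place of $V_t$ and $\eta_\infty(\cdot\,;\bar\theta_t)$ in place of $\eta_t$. Given $\mathsf x$, both expectations in \eqref{SE} are positive and continuous in $(\mathsf x,\bar\theta_t,\bar\tau_t)$. So for fixed $t$ the pair stays in a compact subset of $(0,\infty)^2$. Lemma \ref{scalar} gives
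\[
|\eta_t(r)-\eta_\infty(r;\beta V_t)|\le\sqrt{V_t},
\]
and $\bE\eta_t'=\bE[G\eta_t]/\tau_t$ by Gaussian integration by parts. By induction, $\beta V_t=\bar\theta_t+o(1)$ and $\tau_t=\bar\tau_t+o(1)$.

With probability tending to one, $\|A\|_\op$ is bounded. Then all the iterates have norm $O(\sqrt N)$, uniformly in large $\beta$. Suppose that $\theta_t=\bar\theta_t+o(1)$ and that $\hat X^t,\hat Z^t$ are within $o(\sqrt N)$ of $X^t,Z^t$. Then $\hat R^t,\hat X^{t+1}$ are within $o(\sqrt N)$ of $R^t,X^{t+1}$. By Proposition \ref{stab}(ii), the empirical law of $\hat R^t$ is at L\'evy distance $o(1)$ from the law of $\mathsf x+\bar\tau_tG$, which has a bounded density. Hence
\[
\hat b_t=\bar\theta_{t+1}/\bar\theta_t+o(1)=V_{t+1}/V_t+o(1).
\]
This gives the same statements at time $t+1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}]
For $p=2$ we have $\eta_t(r)=\Delta_tr$. So $V_{t+1}=V_t\Delta_t/\delta$ and $A^TZ^{t-1}=X^t/\Delta_{t-1}-X^{t-1}$. By \eqref{AMP},
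\[
X^{t+1}=\Delta_t\big(X^t+A^T(y-AX^t)+\delta^{-1}(X^t-\Delta_{t-1}X^{t-1})\big).
\]
Since $1/\Delta_t=1+(1-\Delta_{t-1})/\delta$, this is \eqref{heavy}.

The recursion $1/V_{t+1}=\delta(1/V_t+2\beta)$ shows that $\Delta_t\to\delta$, uniformly in $N$. The error $X^t-x^\star$ lies in the range of $A^T$ and solves \eqref{heavy} with $y=0$. By the Bai--Yin theorem \cite{BY}, with probability tending to one the eigenvalues of $\delta AA^T$ lie within $o(1)$ of $[(1-\sqrt\delta)^2,(1+\sqrt\delta)^2]$.

For an eigenvalue $\mu$ in this interval, the limiting transfer matrix of \eqref{heavy} has characteristic polynomial $\zeta^2-(1+\delta-\mu)\zeta+\delta$. Both roots have modulus $\sqrt\delta<1$. By compactness, some fixed power of this matrix has norm at most $1/4$, uniformly in $\mu$. Products of equally many nearby matrices have norm at most $1/2$.

Thus $\|X^t-x^\star\|_2^2\le Ce^{-ct}N$ on an event $\Omega'$ that depends only on $AA^T$ and has probability tending to one. The columns of $A$ are exchangeable, so $\EE[|X_i^t-x_i^\star|^2;\Omega']\le Ce^{-ct}$. Theorem \ref{main} with $L=\log N$ concludes.
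\end{proof}

\appendix

\section{Bounds on the state evolution}\label{aA}

Write $\langle\cdot\rangle$ for the average under $\rho_{r/V,1/V}\propto e^{-Q}$, where $Q(s)=\beta|s|^p+(s-r)^2/(2V)$. Let $\eta(r)$ be its mean and $\mathsf v=V\eta'(r)$ its variance. We use the integration by parts formula $\langle\psi Q'\rangle=\langle\psi'\rangle$.

\begin{lemma}\label{scalar}
The function $\eta$ is odd and increasing, and $0\le\eta(r)\le r$ for $r\ge0$. For integers $k\ge1$ we have $\langle|s-\eta(r)|^k\rangle\le C_k(1+V)^k$, uniformly in $r$. If $p\ge1$, the minimiser $s_*$ of $Q$ satisfies $|\eta(r)-s_*|\le\sqrt V$.

Consequently, if $V^{\pm1}=\tO(1)$, each derivative of $\eta$ is $\tO(1)$ on $\R$. If $h,\Lambda^{\pm1}=\tO(1)$, each $\kk_j$ and each of its partial derivatives is $\tO(1)$.
\end{lemma}

\begin{proof}
Oddness and monotonicity are clear. For $r,u\ge0$ we have $|r+u|\ge|r-u|$, so pairing the points $r\pm u$ gives $\langle s-r\rangle\le0$.

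If $p\ge1$, then $(s-s_*)Q'(s)\ge(s-s_*)^2/V$. Hence $\langle|s-s_*|^{k+2}\rangle\le(k+1)V\langle|s-s_*|^k\rangle$ for $k\ge0$, which gives both claims in this case.

If $p<1$, the density of $u=s-r$ is proportional to $e^{-u^2/(2V)+\omega(u)}$ with $|\omega(u)|\le\beta|u|^p$. Its normalising integral is at least $c\min(1,\sqrt V)$. The exponent is at most $-u^2/(4V)$ for $|u|\ge(4\beta V)^{1/(2-p)}$. The moment bound follows.

Finally, $\eta^{(l)}=V^{-l}\kk_{l+1}$, and the partial derivatives of $\kk_j$ are multiples of joint cumulants of $s$ and $s^2$.
\end{proof}

\begin{lemma}\label{poly}
For all $t\ge0$ we have $V_t+1/V_t+\tau_t\le C(t+1)^C$.
\end{lemma}

\begin{proof}
By (A3), $c\le V_0\le C$. Let $r=\mathsf x+\tau_tG$ and $\eta=\eta_t(r)$. Gaussian integration by parts gives
\[
\tau_t^2\bE\eta_t'(r)=\bE(r-\mathsf x)(\eta-\mathsf x)=\bE(\eta-\mathsf x)^2+\bE(r-\eta)\eta+\bE\,\mathsf x\eta-\bE\,\mathsf x^2 .
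\]
The two middle terms are non-negative by Lemma \ref{scalar}. Thus $\tau_{t+1}^2\le\tau_0^2+\tau_t^2V_{t+1}/V_t$, and so $\tau_t^2/V_t\le\tau_0^2\sum_{s\le t}1/V_s$. With $B_t=1+\max_{s\le t}1/V_s$ and $P=1+r^2/V_t$, we obtain
\begin{equation}\label{P}
(\bE P^2)^{1/2}\le C(t+1)B_t .
\end{equation}
Integration by parts with $\psi=s$ and $\psi=s^3$ gives $\beta p\langle|s|^p\rangle+\langle s(s-r)\rangle/V_t=1$ and $\langle s^3(s-r)\rangle\le3V_t\langle s^2\rangle$. Hence
\begin{equation}\label{vir}
\langle|s|^p\rangle\le CP,\qquad\langle s^4\rangle\le CV_t^2P^2 .
\end{equation}

\emph{Lower bound on $V_t$.} By Jensen's inequality, $1/V_{t+1}\le\delta\bE[1/\mathsf v]$. For a $C^2$ potential, Cauchy--Schwarz in $\langle(s-\eta)Q'\rangle=1$ gives the Cram\'er--Rao bound $1/\mathsf v\le\langle Q''\rangle$.

If $p>2$, this and \eqref{vir} give $1/\mathsf v\le1/V_t+CP^{1-2/p}$. By \eqref{P},
\[
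B_t\le C+\delta B_t+C((t+1)B_t)^{1-2/p},
\]
so $B_t\le C(t+1)^C$.

If $p\le2$, replace $|s|^p$ by $(s^2+\alpha^2)^{p/2}$. The new function exceeds $|s|^p$ by at most $\alpha^p$, and its second derivative is at most $p\alpha^{p-2}$. The original density is at least $e^{-\beta\alpha^p}$ times the new one, so
\[
1/\mathsf v\le e^{\beta\alpha^p}(1/V_t+\beta p\alpha^{p-2}).
\]
Choosing $\alpha$ with $(1-1/M)e^{\beta\alpha^p}<1$ gives $B_t\le C$.

\emph{Upper bound on $V_t$.} H\"older's inequality and \eqref{vir} give $\mathsf v\le\langle s^2\rangle\le CV_t^\vartheta P^2$. Here $\vartheta=0$ for $p\ge2$, and $\vartheta=(4-2p)/(4-p)<1$ for $p<2$. By \eqref{P}, $V_{t+1}\le C(t+1)^CV_t^\vartheta$, so $V_t\le C(t+1)^C$. Finally $\tau_t^2\le C(t+1)B_tV_t$.
\end{proof}

\section{A local limit theorem}\label{aB}

The method here, an Edgeworth expansion after exponential tilting, is classical \cite{Pet}. We include a proof because we need derivatives and explicit uniformity.

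\begin{theorem}\label{LLT}
Given $c_1>0$ there is $c>0$ such that the following holds for large $N$. Let $2\le B\le N^c$ and $1\le U\le B$. Let $Y=\sum_ja_j\xi_j$ have at most $N$ independent terms, where each $\xi_j$ has density at most $B$ and $E\xi_j^4\le B$. Suppose that $|a_j|\le B\e$ for all $j$, and $|a_j|\ge\e/B$ for at least $N/B$ indices. Assume one of the following:
\begin{itemize}
\item[(a)] $U^2\le\log B$;
\item[(b)] $E[\xi_j^4;|\xi_j|>N^{1/10}]\le e^{-N^{c_1}}$ for all $j$.
\end{itemize}
Let $f$ be the density of $Y-EY$, and let $\Sigma,\kappa$ be its second and third cumulants. Put $\mathcal G(u)=\exp(-\frac12\min\{u^2/\Sigma,U^2\})$. Then for all $u\in\R$ and $0\le l\le4$,
\[
\Big|\Big(f^\sharp-\phi_\Sigma+\frac\kappa6\phi_\Sigma'''\Big)^{(l)}(u)\Big|\le\frac{B^C}N\mathcal G(u),\qquad|f(u)-f^\sharp(u)|\le N^{-9}\mathcal G(u).
\]
\end{theorem}

\begin{proof}
A density bounded by $B$ has variance at least $1/(12B^2)$. So $\Sigma^{\pm1}\le B^C$ and $|\kappa|\le B^C\e$.

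If $\xi$ has density and second moment at most $B$, then
\begin{equation}\label{cf}
|Ee^{\mathrm i\lambda\xi}|\le\exp\big(-B^{-C}\min(\lambda^2,1)\big).
\end{equation}
Indeed, let $\tilde\xi$ be the difference of two independent copies. It has density at most $B$ and lies in $[-2\sqrt B,2\sqrt B]$ with probability at least $1/2$. The points $x$ of this interval with $\operatorname{dist}(\lambda x,2\pi\mathbb Z)\le\alpha\min(|\lambda|,1)$ have measure at most $C\alpha\sqrt B$. For $\alpha=B^{-C}$ they carry probability at most $1/4$. Now \eqref{cf} follows from $1-|Ee^{\mathrm i\lambda\xi}|^2=E(1-\cos\lambda\tilde\xi)$.

In case (b), condition the $\xi_j$ on $|\xi_j|\le N^{1/10}$, one at a time. The sum of the other terms always has density at most $2B^2\sqrt N$. So the density of $Y$, the derivatives of its smoothed version and the cumulants all change by at most $N^Ce^{-N^{c_1}}$. This is negligible compared with $N^{-10}e^{-U^2/2}$ if $2c<c_1$. We may thus assume that the $\xi_j$ are centred and, in case (b), bounded by $2N^{1/10}$.

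Let $\mathcal M(z)=Ee^{zY}$ with $z=\theta+\mathrm i\lambda$. We take $\theta=0$ in case (a) and $|\theta|\le U/\sqrt\Sigma$ in case (b), so that $|\theta a_j\xi_j|\le1$ always.

For $|\lambda|\le N^{1/10}$, Taylor's formula for each factor gives $\log\mathcal M(z)=\Sigma z^2/2+\kappa z^3/6+O(B^C|z|^4/N)$. Hence
\begin{equation}\label{mgf}
\mathcal M(z)=e^{\Sigma z^2/2}\Big(1+\frac{\kappa z^3}6+O\Big(\frac{B^C(1+|z|)^6}N\Big)\Big).
\end{equation}

For $|\lambda|>N^{1/10}$, note that $\mathcal M(z)/\mathcal M(\theta)$ is a product of characteristic functions of tilted laws, whose densities and second moments are at most $B^C$. Among the indices with $|a_j|\ge\e/B$, apply \eqref{cf} to all but two. Apply Cauchy--Schwarz and Plancherel to the remaining two. This gives
\begin{equation}\label{far}
\int_{|\lambda|>N^{1/10}}|\mathcal M(z)|\,d\lambda\le B^C\sqrt N\exp(-B^{-C}N^{1/5})\,e^{\Sigma\theta^2/2}.
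\end{equation}

By Fourier inversion,
\[
f(u)=\int e^{-zu}\mathcal M(z)\frac{d\lambda}{2\pi},\qquad(f^\sharp)^{(l)}(u)=\int(-z)^le^{-zu+N^{-10}z^2/2}\mathcal M(z)\frac{d\lambda}{2\pi}.
\]
The factor $z^le^{N^{-10}z^2/2}$ is at most $N^C$ in modulus, so by \eqref{far} the range $|\lambda|>N^{1/10}$ is negligible. On the other range, $e^{N^{-10}z^2/2}=1+O(N^{-10}|z|^2)$. The main term of \eqref{mgf} has negligible tails, and over the whole line it inverts to $\phi_\Sigma-\kappa\phi_\Sigma'''/6$. The two errors in the statement are therefore at most
\[
B^CN^{-1}e^{\Sigma\theta^2/2-\theta u}\qquad\text{and}\qquad B^CN^{-10}e^{\Sigma\theta^2/2-\theta u}.
\]
In case (a) we are done, since $\mathcal G\ge1/B$. In case (b), take $\theta=u/\Sigma$ if $|u|\le U\sqrt\Sigma$, and $\theta=\operatorname{sign}(u)U/\sqrt\Sigma$ otherwise.
\end{proof}

\end{document}
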